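# Optimal refinement operators for concept learning in description logics

Claude

*Autonomous unpublished manuscript*

**Abstract** Concept learners for description logics traverse a space of hypotheses with a refinement operator, and many of these hypotheses are logically equivalent. Since equivalence is intractable, syntactic operators have been expected to leave much of this redundancy in place. We show that, asymptotically, they need not. For every $\mathcal{ALCQ}$ TBox, we construct a polynomial-time operator which reaches a shortest member of every equivalence class and whose search space has the same exponential growth rate $\lambda$ as the number of classes. If the TBox leaves one role unconstrained, the resulting learner is optimal among all algorithms that access the data through instance checks: $\lambda^{n+o(n)}$ checks are necessary and sufficient for solutions of length $n$. Under the same assumption, concepts can be listed with polynomial delay so that each equivalence class occurs exactly once, with only a polynomial increase in length. With inverse roles and nominals, such a normal form would imply NExpTime = coNExpTime.

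**Keywords** Description logics · Refinement operators · Redundancy · Query complexity · Enumeration

## 1 Introduction and motivation

Learning class descriptions from examples is a standard way to support the construction of ontologies. A top-down learner starts with the most general concept, specialises it with a refinement operator, and asks a reasoner which examples each new hypothesis covers. Its cost is governed by the number of hypotheses it tests.

Lehmann and Hitzler (2010) laid the foundations of this approach for expressive description logics by determining which combinations of completeness, finiteness, properness and non-redundancy an operator can have. These properties say nothing about computational cost, and the authors point out that their witnessing operators are impractical. For their own learner, they accepted redundancy, removed duplicates only up to the order of conjuncts and disjuncts, and obtained properness through subsumption tests. They doubted that syntactic rules could deliver non-redundancy or properness (their Sects. 5 and 5.3).

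The question behind that classification therefore remains: *how small can the search space of a complete learner be, and how much reasoning is needed to make it that small?*

Let $N(n)$ be the number of inequivalent concepts of length at most $n$, relative to a fixed TBox, and let $\lambda$ be its exponential growth rate. An operator with unlimited reasoning power still has to generate $N(n)$ concepts. We prove the following.

1. **Redundancy is asymptotically local.** For every $\mathcal{ALCQ}$ TBox and every $\mu>\lambda$, a finite set of syntactic rules cuts the search space to $O(\mu^n)$ concepts and retains a shortest member of each class (Theorem 1). A polynomial-time operator attains the rate $\lambda$ itself (Theorem 2).
2. **Redundancy can be removed entirely.** If the TBox has a free role (Definition 3), some weakly complete and proper operator reaches each class exactly once and lists its refinements with polynomial delay. The price is a polynomial increase in concept length (Theorem 3 and Corollary 1).
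3. **No search strategy has a better rate.** Under the same assumption, every randomised learner that accesses the data through instance checks needs $\lambda^{n-o(n)}$ of them. This matches our algorithm (Theorem 4).

Sections 2 and 3 fix the setting. Section 4 analyses redundancy, and Sect. 5 derives the operators. Section 6 gives the learning algorithm and the lower bound. We discuss limitations in Sect. 7 and related work in Sect. 8, and conclude in Sect. 9.

## 2 Description logics

We use the standard semantics, unravelling into tree models, and the decidability of $\mathcal{ALCQ}$ with general TBoxes (Baader et al. 2007). Fix finite sets $N_C$ and $N_R$ of concept and role names and a bound $q\geq1$ for number restrictions.

**Definition 1 (Concepts and length)** Concepts are built from these *symbols*:

- the nullary symbols $\top$, $\bot$, $A$ and $\neg A$, for $A\in N_C$;
- the binary symbols $\sqcap$ and $\sqcup$;
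- the unary *quantifiers* $\exists_i r$ and $\forall_i r$, for $r\in N_R$ and $1\le i\le q$.

Here $\exists_i r.C$ means that at least $i$ $r$-successors satisfy $C$, and $\forall_i r.C$ means that fewer than $i$ violate $C$. We omit the index $1$. Each symbol has a fixed positive integer weight, which is $1$ for $\top$ and $\bot$. The *length* $|u|$ of a word of symbols is its total weight.

For $q=1$, this is $\mathcal{ALC}$ in negation normal form, and suitable weights give the length measure of Lehmann and Hitzler. We display concepts in infix notation, but identify them with their syntax trees and with their words in prefix notation. We write $\neg C$ for the negation normal form of the complement, and $C\oplus D$ for $(C\sqcap\neg D)\sqcup(\neg C\sqcap D)$. The *role depth* of a concept is the nesting depth of its quantifiers.

Throughout, $\mathcal T$ is a fixed satisfiable TBox, that is, a finite set of inclusions between such concepts. Unless stated otherwise, models are models of $\mathcal T$, and $\sqsubseteq$, $\equiv$ and satisfiability are relative to $\mathcal T$. A *class* is an equivalence class of $\equiv$.

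**Definition 2 (Types and traces)** A *type* is a satisfiable conjunction that contains, for each subconcept of $\mathcal T$, either that concept or its negation, and nothing else. A type is *finite* if it subsumes only finitely many classes, and *infinite* otherwise. Let $F$ be the disjunction of the finite types. Choose one concept from each of the finitely many classes subsumed by $F$, and call these concepts *traces*. The trace equivalent to $C\sqcap F$ is denoted by $\operatorname{tr}(C)$.

The classes below an infinite type form an infinite Boolean algebra. Such a type can therefore be partitioned into any finite positive number of satisfiable concepts.

**Lemma 1 (Exchanging subtrees)** *In a tree model, replace the subtrees at some nodes of equal depth by tree models whose roots have the same respective types. The result is a model, and all remaining nodes keep their types.*

*Proof* The subconcepts of $\mathcal T$ that hold at an element are determined by its concept names and by its number of successors, counted up to $q$, for each role and type. Argue by induction from the replaced nodes up to the root. An interpretation in which every element has a type is a model. □

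**Lemma 2 (Closure of $F$)** *In every model, all successors of an element of $F$ belong to $F$.*

*Proof* Suppose the root $x$ of a tree model has type $\tau$ and has an $r$-successor $y$ of infinite type. Delete subtrees at other successors so that only finitely many successors remain, say $m$, while the counts up to $q$ for each role and type are unchanged. Then $x$ still has type $\tau$.

Partition the type of $y$ into satisfiable concepts $S_1,\dots,S_M$. Replacing the subtree at $y$ by a tree model of $S_i$ gives a root $x_i$ of type $\tau$. The set $\{j\mid x_i\text{ satisfies }\exists r.S_j\}$ contains $i$ and has at most $m$ elements. At least $M/m$ of these sets are different, so $\tau$ subsumes at least $M/m$ classes. As $M$ is arbitrary, $\tau$ is infinite. □

Consequently, the trace of a concept is determined by its root symbol and the traces of its arguments.

**Definition 3 (Free role)** $\mathcal T$ *has a free role* if some $r\in N_R$ does not occur in $\mathcal T$ and there is an $A\in N_C$ such that both $A$ and $\neg A$ are satisfiable. Whenever we assume this, $r$ and $A$ denote such names.

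The empty TBox has a free role whenever $N_C$ and $N_R$ are nonempty.

**Lemma 3 (Grafting)** *Let $\mathcal T$ have a free role. Given finitely many elements of models, there is a model with an element $x$ whose $r$-successors are exactly copies of these elements, satisfying the same concepts as the originals. The truth value of $A$ at $x$ can be prescribed.*

*Proof* Take the disjoint union of one model for each given element and a further model containing a suitable $x$. Redefine the $r$-successors of $x$. This preserves $\mathcal T$, which does not mention $r$, and it changes nothing reachable from the given elements. □

## 3 Measuring refinement operators

A *learning problem* over $\mathcal T$ consists of an ABox $\mathcal A$ and finite sets of positive and negative individuals. As in Lehmann and Hitzler (2010), assertions may contain complex concepts. An *instance check* asks whether $(\mathcal T,\mathcal A)\models C(a)$, in which case $C$ *covers* $a$. A concept is *correct* if it covers all positive examples and no negative example.

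A *downward refinement operator* $\rho$ assigns to each concept $C$ a set of concepts subsumed by $C$. Let $\rho^*(C)$ be the set of concepts reachable in zero or more steps. The operator is *proper* if every step is strict. It is *weakly complete* if $\rho^*(\top)$ meets every class, and *complete* if each $\rho^*(C)$ meets every class below $C$.

Learners apply operators under a length bound that is gradually increased. We make this bound explicit.

**Definition 4 (Bounded operator)** A *bounded operator* is a sequence $(\rho_n)_{n\geq1}$ of downward refinement operators such that $\rho_n$ produces only concepts of length at most $n$. It is

- *faithful* if $\rho_n^*(\top)$ contains a shortest member of each class that has a member of length at most $n$;
- *tractable* if $\rho_n(C)$ can be computed in time polynomial in $n+|C|$.

Its *growth rate* is $\limsup_n|\rho_n^*(\top)|^{1/n}$.

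Let $N(n)$ be the number of classes with a member of length at most $n$, and put

$$\lambda=\limsup_{n\to\infty}N(n)^{1/n}.$$

Every faithful operator, tractable or not, has growth rate at least $\lambda$.

**Proposition 1 (Growth with a free role)** *If $\mathcal T$ has a free role, then $\lambda>1$ and $N(n)=\lambda^{n+o(n)}$.*

*Proof* Put $\langle C,D\rangle=(A\sqcap\exists r.C)\sqcup(\neg A\sqcap\exists r.D)$. Lemma 3, applied with a single successor, gives

$$\langle C,D\rangle\sqsubseteq\langle C',D'\rangle\quad\text{iff}\quad C\sqsubseteq C'\text{ and }D\sqsubseteq D'.\tag{1}$$

The length of $\langle C,D\rangle$ is $|C|+|D|+c_0$ for a constant $c_0$. Hence $N(m)N(n)\le N(m+n+c_0)$. Fekete's lemma, applied to $N(n-c_0)$, shows that $N(n)^{1/n}$ converges to $\sup_n N(n)^{1/(n+c_0)}$. This exceeds $1$ because $N(1)\geq2$. □

## 4 Analysing redundancy

We define a finite set of local rules and count the concepts that pass them. In this section, $\mathcal T$ is arbitrary.

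### 4.1 Reduced concepts

Simplifying short subconcepts is not sufficient, since most of a deeply nested concept may lie outside all of them. We must also simplify fragments that enclose a long subconcept.

**Definition 5 (Context)** A *link* is a word that is either a quantifier, or a binary symbol followed by a concept, called its *side concept*. A *context* $U$ is a possibly empty concatenation of links. For a concept $E$, the concatenation $UE$ is a concept, written $U[E]$.

Let $X$ be a concept name outside $N_C$. For a trace $P$, put $X_P=P\sqcup(\neg F\sqcap X)$. We write $U\equiv_P U'$ if $U[X_P]\equiv U'[X_P]$.

This relation is decidable. Interpreting $X$ as $E$ shows that

$$U\equiv_P U'\text{ and }\operatorname{tr}(E)=P\quad\text{imply}\quad U[E]\equiv U'[E].\tag{2}$$

The following example explains the use of traces. Let $N_C=\emptyset$, $N_R=\{r\}$, $q=1$ and $\mathcal T=\{\top\sqsubseteq\exists r.\top\}$. There are only two classes. Nevertheless, all sequences of quantifiers are inequivalent when applied to an unconstrained name $X$.

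Fix a linear order on the symbols, with $\top$ least. Order concepts first by length, then by root symbol, and then, recursively, by the first argument in which they differ. This order $\prec$ is a Knuth–Bendix order (Baader and Nipkow 1998). It is a well-order, and replacing a subconcept by a smaller one makes the whole concept smaller.

For contexts, put $U\prec U'$ if $U[\top]\prec U'[\top]$. This comparison is decided by the lengths of $U$ and $U'$ or by the first link in which they differ. Hence it implies $U[E]\prec U'[E]$ for every $E$.

A concept is *canonical* if it is least in its class. A context is *$P$-canonical* if it is least in its $\equiv_P$-class.

**Definition 6 ($k$-reduced concept)** A concept is *$k$-reduced* if the following hold.

- (R1) Every subconcept of length at most $k$ is canonical.
- (R2) No subconcept $C_1\sqcap C_2$ or $C_1\sqcup C_2$ has $|C_1|>k\geq|C_2|$.
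- (R3) If $U[E]$ is a subconcept and $|U|\le k$, then $U$ is $\operatorname{tr}(E)$-canonical.

For large enough $k$, rule (R1) excludes $\exists r.A\sqcup\exists r.B$, and (R3) excludes $A\sqcap(\neg A\sqcup E)$ however long $E$ is.

**Lemma 4 (Soundness and regularity)** *Every canonical concept is $k$-reduced. A finite tree automaton recognising the $k$-reduced concepts can be computed from $k$.*

*Proof* A violation of any rule yields a smaller equivalent concept. For (R1), replace the subconcept. For (R2), swap the arguments. For (R3), replace the context and use (2).

The automaton works bottom-up. It stores the top $k+1$ levels of the current subtree, with each node annotated by the trace of its subconcept and by its length counted up to $k+1$. Traces can be updated by Lemma 2. At each node, the rules are checked against finite, computable tables. □

### 4.2 Counting contexts

The main step is to show that contexts have no larger growth rate than concepts. Regarding a context as a concept with the additional name $X$ would only bound this rate by that of a larger signature. We instead simulate the additional name within the given signature.

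We use an elementary counting bound. Let $\mathrm H$ be the binary entropy function.

**Lemma 5 (Counting sequences)** *Let $c,\mu\geq1$ and $0<\delta\le1/2$. Consider objects of positive integer size, at most $c\mu^m$ of which have size $m$. The number of sequences of at most $\delta n$ objects with total size at most $n$ is at most $(2^{\mathrm H(\delta)}c^\delta\mu)^n$.*

*Proof* The sizes are determined by their partial sums, which form a subset of $\{1,\dots,n\}$ with at most $\delta n$ elements. There are at most $2^{\mathrm H(\delta)n}$ such subsets. Each allows at most $c^{\delta n}\mu^n$ sequences. □

Note that $2^{\mathrm H(\delta)}c^\delta$ tends to $1$ as $\delta\to0$.

The *level* of a node in a syntax tree is the number of quantifiers strictly above it. A *cap* of height $h$ and width $w$ is a concept $V(x_1,\dots,x_w)$ with placeholders that occur once each, in this order, at level $h$, and whose other nodes all have level less than $h$.

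**Lemma 6 (Generic arguments)** *For all traces $P_1,\dots,P_w$, there are concepts $G_1,\dots,G_w$, not containing $X$, with the following property. Let $V,V'$ be caps of width $w$ and equal height such that*

$$V(G_1,\dots,G_w)\equiv V'(G_1,\dots,G_w).$$

*Then $V(E_1,\dots,E_w)\equiv V'(E_1,\dots,E_w)$ for all concepts $E_i$, possibly containing $X$, with $E_i\sqcap F\equiv P_i$.*

*Proof* Partition each infinite type $\tau$ into satisfiable concepts $\tau_Y$, one for every $Y\subseteq\{1,\dots,w\}$. Put

$$G_i=P_i\sqcup\bigsqcup_{\tau\text{ infinite}}\ \bigsqcup_{Y\ni i}\tau_Y.$$

Let $h$ be the height of the caps, and let $\mathcal I$ be a tree model that also interprets $X$. At every node $y$ of depth $h$ and infinite type $\tau$, replace the subtree by a tree model of $\tau_Y$, where $Y=\{i\mid y\in E_i^{\mathcal I}\}$. By Lemma 1, the result is a model $\mathcal J$.

A node of depth $h$ satisfies $G_i$ in $\mathcal J$ iff it satisfies $E_i$ in $\mathcal I$. For replaced nodes, this holds by construction. For the others, both statements say that the node satisfies $P_i$.

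The two models have the same concept names and outgoing edges at all nodes of depth less than $h$. Hence the root satisfies $V(E_1,\dots,E_w)$ in $\mathcal I$ iff it satisfies $V(G_1,\dots,G_w)$ in $\mathcal J$. The same holds for $V'$, and the claim follows. □

The concepts $G_i$ do not depend on the height or length of the caps. They have bounded total length when the width is bounded. We will therefore cut each context at a narrow level and show that few links remain below the cut.

**Proposition 2 (Growth of contexts)** *For every trace $P$ and every $\mu>\lambda$, the contexts of length at most $n$ fall into $O(\mu^n)$ classes of $\equiv_P$.*

*Proof* Choose $\mu'$ with $\lambda<\mu'<\mu$. We apply Lemma 5 to objects of three kinds: classes of concepts, quantifiers, and pairs of a binary symbol and a class. The size of an object is the length of a shortest word representing it. For some $c\geq1$, at most $c(\mu')^m$ objects have size $m$.

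Choose $\delta\in(0,1/2]$ with $2^{\mathrm H(\delta)}c^\delta\mu'<\mu$. Put $j=\lceil4/\delta\rceil$, let $s$ be the number of concepts of length at most $j$, and put $W=\lceil4(s+1)/\delta\rceil$. From each $\equiv_P$-class to be counted, choose a shortest context $U$.

*Step 1: repeated side concepts.* At most $N(n+1)$ of the chosen contexts satisfy $U[X_P]\equiv U[\top]$. Set these aside. A *run* is a maximal sequence of consecutive binary links. We claim that, in each remaining context, the side concepts within a run are pairwise distinct.

Suppose $E$ occurs twice in a run. The later occurrence can be replaced by $\top$ if the earlier link is a conjunction, and by $\bot$ if it is a disjunction. This preserves the meaning of $U[D]$ for every $D$. If the new constant is neutral for its link, deleting that link gives a shorter equivalent context. If it is absorbing, the meaning of $U[D]$ is independent of $D$, so $U$ was set aside. Both cases are impossible.

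*Step 2: a narrow level.* Consider the tree $U[\square]$, where the placeholder $\square$ has level $d$. Put $w_0=1$. For $i\geq1$, let $w_i$ be the number of quantifiers at level $i-1$. Thus $w_i$ counts the maximal subtrees whose root has level $i$, and $\sum_{i\geq1}w_i\le n$.

Let $h\le d$ be largest with $w_h\le W$. Then $d-h\le n/W$. With $w=w_h$, cutting at level $h$ gives

$$U[\square]=V(E_1,\dots,E_{w-1},U_0[\square]),$$

where $V$ is a cap of height $h$ and $U_0$ is a context.

The context $U_0$ has $d-h$ quantifier links and at most $d-h+1$ runs. By Step 1, each run has at most $s$ side concepts of length at most $j$. At most $n/j$ side concepts are longer. The number of links of $U_0$ is therefore at most

$$(n/W+1)(s+1)+n/j\ \le\ \delta n/2+s+1.$$

*Step 3: a short record.* Put $P_i=\operatorname{tr}(E_i)$ for $i<w$ and $P_w=\operatorname{tr}(U_0[P])$. The concepts $X_P$ and $P$ agree on $F$, so Lemma 2 gives $U_0[X_P]\sqcap F\equiv P_w$.

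For each tuple of at most $W$ traces, fix generic arguments as in Lemma 6. There are finitely many such tuples, so the total length of the arguments is bounded by a constant $g$. Let $G_1,\dots,G_w$ be the arguments for $(P_1,\dots,P_w)$.

The *record* of $U$ consists of $h$, this tuple of traces, and the following sequence of objects:

1. the class of $V(G_1,\dots,G_w)$;
2. the classes of $E_1,\dots,E_{w-1}$;
3. the links of $U_0$, with each side concept replaced by its class.

If $U$ and $U'$ have the same record, then

$$U[X_P]=V(E_1,\dots,E_{w-1},U_0[X_P])\equiv V'(E_1,\dots,E_{w-1},U_0[X_P])\equiv U'[X_P].$$

The first equivalence is Lemma 6. The second replaces subconcepts by equivalent ones. So the chosen contexts have different records.

For large $n$, the sequence has at most $W+\delta n/2+s+1\le\delta n$ entries, and its total size is at most $n+g$. There are $O(n)$ choices for $h$ and the traces. By Lemma 5, the number of records is at most $O(n)\cdot(2^{\mathrm H(\delta)}c^\delta\mu')^{n+g}=O(\mu^n)$. □

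### 4.3 Counting reduced concepts

**Theorem 1 (Redundancy is asymptotically local)** *For every $\mu>\lambda$, there is a $k_0$ such that, whenever $n\geq k\geq k_0$, at most $\mu^n$ concepts of length at most $n$ are $k$-reduced.*

*Proof* Call a word a *piece* if it is a single symbol, a canonical concept, or a nonempty context that is $P$-canonical for some $P$. Choose $\mu'$ with $\lambda<\mu'<\mu$. By Proposition 2, there is a $c\geq1$ such that at most $c(\mu')^m$ pieces have length $m$. Choose $\delta\in(0,1/2]$ with $2^{\mathrm H(\delta)}c^\delta\mu'\le\mu$, and put $k_0=\lceil12/\delta\rceil$.

By Lemma 5, it suffices to write each $k$-reduced $C$ of length at most $n$ as a concatenation of at most $12n/k$ pieces. If $|C|\le k$, then $C$ is a piece. Otherwise, call a node *large* if its subconcept is longer than $k$. There are three kinds of large nodes.

*Nodes with no large child.* Their subconcepts are disjoint, so there are at most $n/k$ of them. By (R1), each such subconcept consists of at most three pieces.

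*Nodes with two large children.* There are fewer of these than of the first kind. Each contributes its own symbol as one piece.

*Nodes with one large child.* By (R2), this child is the last argument. Each such node thus contributes a link whose side concept, if present, has length at most $k$. These nodes form maximal chains. Each chain is directly followed by a node of one of the first two kinds, so there are at most $2n/k$ chains.

Group the links of each chain greedily into blocks of length at most $k$, letting a link longer than $k$ form a block by itself. Two consecutive blocks have total length greater than $k$. A chain of length $m$ therefore has at most $2m/k+1$ blocks, and there are at most $4n/k$ blocks altogether. A block of length at most $k$ is a piece by (R3). A single link consists of at most two pieces by (R1).

These contributions partition the prefix word of $C$ into at most $3n/k+n/k+8n/k=12n/k$ pieces. □

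By comparison, eliminating only rearrangements of conjunctions and disjunctions leaves an exponential surplus.

**Proposition 3 (Weak equality is insufficient)** *If there are infinitely many classes, the number of concepts of length at most $n$, counted modulo associativity and commutativity, has growth rate greater than $\lambda$.*

*Proof* Let $\kappa$ be the largest symbol weight, and let $0<\delta<1/(2\kappa)$. A canonical concept of length $n$ has at least $n/(2\kappa)$ nodes that are not binary. Choose $\lfloor\delta n\rfloor$ of them, and replace the subconcept $E$ at each chosen node by $(E\sqcup\bot)\sqcap\top$. There are at least $(2\kappa\delta)^{-\lfloor\delta n\rfloor}$ choices, and the result has length at most $(1+4\kappa\delta)n$.

After flattening, no conjunction or disjunction in a canonical concept has an argument $\top$ or $\bot$, or two equivalent arguments. Hence the result, even modulo associativity and commutativity, determines the original concept and the chosen nodes.

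The canonical concepts of length exactly $n$ have growth rate $\lambda$. The rate in question is therefore at least $(\lambda(2\kappa\delta)^{-\delta})^{1/(1+4\kappa\delta)}$. This exceeds $\lambda$ once $2\kappa\delta<\lambda^{-4\kappa}$. □

## 5 Designing optimal operators

### 5.1 Definition of the operator

We let the parameter $k$ grow slowly with concept length. Run the construction of Lemma 4 successively for $k=1,2,\dots$, and stop after $m$ steps. Let $k(m)$ be the last value for which it has finished, or $1$ if there is none. Then $k(m)\le m$ and $k(m)\to\infty$, and the corresponding automaton is available in time polynomial in $m$.

Call $C$ *reduced* if it is $k(|C|)$-reduced, and let $R(n)$ count the reduced concepts of length at most $n$. All canonical concepts are reduced. Theorem 1 gives

$$N(n)\le R(n)\le(\lambda+o(1))^n.\tag{3}$$

The *prefix test* asks whether a word $u$ is a prefix of a reduced concept of length exactly $m$. It takes time polynomial in $m+|u|$. Indeed, the tree automaton is a context-free grammar for prefix words. We intersect it with a word automaton that checks the prefix and the length, and test for emptiness.

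**Definition 7 (The operator)** The *stem* of a concept is its prefix word with all trailing symbols $\top$ deleted. If $D\neq\top$, the last symbol of its stem heads a subconcept whose arguments, if any, are all $\top$. The *parent* of $D$ is obtained by replacing this subconcept by $\top$.

Let $\rho_n(C)$ consist of all $D$ with parent $C$ whose stem is a prefix of a reduced concept of length at most $n$.

**Theorem 2 (An optimal operator)** *For every satisfiable $\mathcal T$, the sequence $(\rho_n)$ is a faithful and tractable bounded operator of growth rate $\lambda$. Every concept in $\rho_n^*(\top)$ is reached by exactly one chain, which has at most $n$ steps. If $\mathcal T$ has a free role, then $|\rho_n^*(\top)|=N(n)^{1+o(1)}$.*

*Proof* All symbols are monotone in their arguments, so a parent subsumes its children. A concept is determined by its stem and is a shortest concept with that prefix. Hence $\rho_n$ is a downward operator that produces only concepts of length at most $n$.

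A child of $C$ arises by replacing one occurrence of $\top$ by a symbol whose arguments are $\top$. There are $O(|C|)$ candidates, each requiring at most $n$ prefix tests. This proves tractability.

The stem of a parent is a proper prefix of the stem of its child. Taking parents repeatedly therefore leads from any reduced concept of length at most $n$ to $\top$, along edges of $\rho_n$. This proves faithfulness. Parents are unique and stems grow with each step, which gives the claim about chains.

Finally, $N(n)\le|\rho_n^*(\top)|\le1+nR(n)$. Apply (3) and Proposition 1. □

For a fixed $k$, the same construction needs no reasoning once the finite tables are built. Its growth rate tends to $\lambda$ as $k\to\infty$.

### 5.2 Achieving properness and non-redundancy

The operator above still generates some equivalent concepts. We now remove all repetitions, without detecting them. Each reduced concept receives an attachment that is satisfiable exactly when the concept would otherwise cause a repetition. In that case, the attachment moves it to another class. The concept that represented this other class must then move as well, so the construction refers to itself.

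We use two complexity facts. First, satisfiability of $\mathcal{ALC}$ concepts with one role name, one concept name and no TBox is PSpace-complete (Halpern 1995).

Second, equivalence relative to the fixed TBox $\mathcal T$ is in PSpace. To test satisfiability of $C$, guess a tree model depth-first, down to the role depth of $C$. Store at each node its type and the truth values of the relevant subconcepts. A node needs at most $q$ successors for each quantified subconcept of $C$ or $\mathcal T$. At the last level, a fixed table of types suffices.

**Theorem 3 (Enumeration without repetition)** *Let $\mathcal T$ have a free role. There is a polynomial-time computable map $\varphi$ such that every class contains $\varphi(C)$ for exactly one reduced concept $C$. If the class has a member of length $n$, then this $C$ has length at most $n$.*

*Proof* Fix an integer $\alpha\geq1$ such that equivalence, canonicity and being reduced are decidable in space $O(m^\alpha)$ on inputs of length $m$.

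*The attachments.* Let $e$ be a binary code of a deterministic Turing machine, let $C$ be a concept, and put $m=|e|+|C|\geq2$. Whether machine $e$ accepts $(e,C)$ within $m^{\alpha+1}$ tape cells is a PSpace question. We can therefore compute, in polynomial time, a concept $Z_{e,C}$ over $r$ and $A$ that is satisfiable without a TBox iff the answer is yes.

Fix an integer $\gamma$ so large that $\ell=\ell(e,C)=m^\gamma$ always exceeds $2m$, the time needed to compute $Z_{e,C}$, the role depth of $\exists r.Z_{e,C}$, and the length of a binary encoding of $C$. Extend this encoding to $\ell$ bits by appending a $1$ and then zeros. Let $A_i$ be $A$ if the $i$th bit is $1$, and $\neg A$ otherwise. Define

$$L_{e,C}=\exists r.(A_1\sqcap\exists r.(A_2\sqcap\dots\sqcap\exists r.A_\ell)\dots),$$

$$\varphi_e(C)=C\oplus(\exists r.Z_{e,C}\sqcap L_{e,C}).$$

The concept $\varphi_e(C)$ has role depth $\ell$ and length $O(\ell)$. It can be computed in polynomial time and in space $O(\ell)$, with constants independent of $e$.

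*The self-reference.* Define a machine $M$ that accepts $(e,C)$ iff $C$ is reduced and one of the following holds:

- (i) $C$ is not canonical;
- (ii) there is a reduced $B$ with $\ell(e,B)\le|C|$ such that $M$ accepts $(e,B)$ and $\varphi_e(B)\equiv C$.

In (ii), we have $|B|\le|C|/2$, so the recursion terminates. Also, $\varphi_e(B)$ can be built in space $O(|C|)$. Apart from storing $e$ and making recursive calls, a call on $C$ needs space $O(|C|^\alpha)$. These bounds form a geometric series along the recursion. Thus $M$ uses at most $cm^\alpha$ cells, for a constant $c$.

Now fix a code $e$ of $M$, padded so that $|e|\geq c$. Then $cm^\alpha\le m^{\alpha+1}$. Drop the index $e$ and write $\ell_C$ for $\ell(e,C)$. Call a reduced $C$ *moved* if $M$ accepts $(e,C)$. By construction, $Z_C$ is satisfiable without a TBox iff $C$ is moved. An unmoved $C$ is canonical and satisfies $\varphi(C)\equiv C$.

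*Claim.* If $C$ is moved, then $\varphi(C)$ is equivalent neither to a concept of role depth less than $\ell_C$, nor to any $\varphi(B)$ with $B\neq C$ and $\ell_B\le\ell_C$.

To prove this, form a finite tree of $r$-edges with root $x$ and two branches. One leads to a tree satisfying $Z_C$ whose height is at most the role depth of $Z_C$. The other is a path of $\ell_C$ edges labelled as prescribed by $L_C$. It is the only path of that length from $x$.

Apply the construction of Lemma 3 from the leaves upwards. This gives a model $\mathcal I$ in which the tree nodes have no further $r$-successors and lie in separate components joined only by the tree edges. Deleting the last edge of the long path gives another model $\mathcal I'$.

No concept of role depth less than $\ell_C$ distinguishes $x$ in $\mathcal I$ from $x$ in $\mathcal I'$. This applies to $C$ itself. The concept $\exists r.Z_C\sqcap L_C$ holds at $x$ only in $\mathcal I$, so $\varphi(C)$ does distinguish the two.

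If $\ell_B<\ell_C$, then $\varphi(B)$ has too small a role depth to distinguish them. If $\ell_B=\ell_C$ and $B\neq C$, then $L_B$ fails at $x$ in both models. So $\varphi(B)$ agrees there with $B$, whose role depth is less than $\ell_C$. The claim follows.

*No class occurs twice.* Let $B\neq C$ be reduced. If neither is moved, they are distinct canonical concepts, so their images are inequivalent. If both are moved, apply the claim to one with the larger value of $\ell$.

Suppose finally that $B$ is moved, $C$ is not, and $\varphi(B)\equiv\varphi(C)\equiv C$. By the claim, $C$ has role depth at least $\ell_B$. Then $\ell_B\le|C|$, so $C$ is moved by (ii), a contradiction.

*Every class occurs.* Let $C$ be the canonical member of a class. It is reduced and is a shortest member. If it is unmoved, then $\varphi(C)\equiv C$. Otherwise, (ii) provides a shorter reduced $B$ with $\varphi(B)\equiv C$. □

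**Corollary 1 (Properness and non-redundancy)** *Let $\mathcal T$ have a free role. There is a weakly complete and proper operator $\sigma$ that reaches each class from $\top$ exactly once. Its refinements can be listed so that an equivalent of any $D\not\equiv\top$ of length $n$ appears among the first $\lambda^{n+o(n)}$ entries. Each entry up to that point is produced in time polynomial in $n$.*

*Proof* The concept $\top$ is canonical and too short to satisfy (ii), so $\varphi(\top)\equiv\top$. Put

$$\sigma(\top)=\{\varphi(C)\mid C\text{ reduced},\ C\neq\top\},$$

and $\sigma(D)=\emptyset$ for $D\neq\top$. List the reduced concepts by increasing length, using a depth-first search through the prefixes that pass the prefix test. Every such prefix leads to an output, so the delay is polynomial. The remaining claims follow from Theorem 3 and (3). □

Weak completeness cannot be strengthened to completeness here unless P = PSpace. A complete and proper operator has a refinement of $C$ exactly when $C$ is satisfiable, so producing a first refinement, or reporting that there is none, decides satisfiability.

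### 5.3 Inverse roles and nominals

Call a set of concepts a *succinct normal form* if it contains exactly one member of each class and this member is at most polynomially longer than a shortest one. The image of $\varphi$ is such a set. It is decidable in polynomial time, because $C$ can be read off $\varphi(C)$.

For the empty TBox, this also holds for $\mathcal{ALC}$ with an unlimited supply of names. In the proof of Theorem 3, measure length in bits, order concepts by length and then lexicographically, and treat every concept as reduced.

Now consider $\mathcal{ALCQIO}$, which has the inverse roles and nominals of OWL. We take an unlimited supply of names, numbers written in unary, and no TBox.

**Proposition 4 (A limit for OWL)** *If $\mathcal{ALCQIO}$ has a succinct normal form that is decidable even in exponential time, then* NExpTime = coNExpTime.

*Proof* Concept satisfiability in this logic is NExpTime-complete (Tobies 2000). Let $p$ be a monotone polynomial bounding the length of representatives, and let $D_0$ represent $\bot$.

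A concept $C$ is unsatisfiable iff $C\oplus D$ is satisfiable for every representative $D\neq D_0$ of length at most $p(|C|)$. These exponentially many conditions can be listed and verified in nondeterministic exponential time. Hence unsatisfiability belongs to NExpTime. □

## 6 The learning algorithm

### 6.1 Finding a shortest solution

**Algorithm 1** For $n=1,2,\dots$, traverse the tree $\rho_n^*(\top)$ depth-first. Check each visited concept on all examples. Return it if it is correct, and skip its descendants if it misses a positive example.

**Proposition 5 (Correctness and cost)** *Suppose a learning problem has a correct concept of length $n$. Then Algorithm 1 returns a shortest correct concept after at most $(\lambda+o(1))^n$ instance checks per example. Apart from these checks, it spends time polynomial in $n$ per visited concept.*

*Proof* The ancestors of a correct concept cover all positive examples, so the concept is never skipped. By faithfulness, the algorithm stops in the first round whose bound admits a correct concept. Sum the bounds of Theorem 2 over the rounds. □

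### 6.2 Optimality

A learner could try to do better by using accuracy to guide its search, by recombining hypotheses, or by testing long concepts that carry information about many short ones. None of this improves the worst-case rate.

An *instance-check learner* is any algorithm that knows $\mathcal T$ and the labelled individuals, and accesses the ABox only through instance checks. It may be randomised, use unlimited computation, and query or return concepts of any length. Algorithm 1 and the $\mathcal{ALC}$ algorithm of Lehmann and Hitzler (2010) are of this kind.

**Lemma 7 (Large antichains)** *Let $\mathcal T$ have a free role, let $1<\mu<\lambda$, and let $c\geq0$. For some $m$, there is a set of more than $\mu^{m+c}$ concepts of length at most $m$ that are pairwise incomparable under $\sqsubseteq$.*

*Proof* By Proposition 1, there is a $k$ with $N(k)>\mu^{k+c_0}$. Number the canonical concepts of length at most $k$ from $1$ to $N(k)$, so that strictly more general concepts receive larger numbers.

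At least $N(k)^t/(tN(k))$ of the $t$-tuples of these concepts have the same sum of numbers. Such tuples are pairwise incomparable in the componentwise order. By (1), nested pairing turns them into incomparable concepts of length at most $m=t(k+c_0)$. Take $t$ sufficiently large. □

**Theorem 4 (Optimality among all instance-check learners)** *Let $\mathcal T$ have a free role, and let $1<\mu<\lambda$. For all sufficiently large $n$, there is a family of learning problems with the following properties.*

1. *Each problem has one positive example, one negative example, an ABox of size $O(n)$, and a correct concept of length at most $n$.*
2. *An instance-check learner that makes at most $z$ checks solves a uniformly chosen problem of the family with probability at most $(z+1)/\mu^n$.*

*Consequently, for two examples and a solution of length at most $n$, the worst-case number of instance checks needed to succeed with probability $1/2$ is $\lambda^{n+o(n)}$.*

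*Proof* Put $B_E=\exists r.(A\sqcap\forall r.E)$. For a sequence $\mathbf e$ of concepts, define $D_{\mathbf e}$ recursively by

$$D_{()}=\bot,\qquad D_{(E,\mathbf e)}=B_E\sqcup\exists r.(\neg A\sqcap D_{\mathbf e}).$$

Each step adds $|E|+c$ to the length, for a constant $c$. Let $Q$ and $m$ be the antichain and length bound that Lemma 7 provides for this $c$. Let $J$ be the conjunction of all $B_E\sqcup B_{E'}$ with distinct $E,E'\in Q$, and put

$$S_0=\top,\qquad S_{t+1}=J\sqcap\exists r.(\neg A\sqcap S_t).$$

We prove two statements for $\mathbf e,\mathbf e'\in Q^t$ by induction on $t$:

- (a) $\neg A\sqcap S_t\sqcap\neg D_{\mathbf e}$ is satisfiable.
- (b) If $\mathbf e\neq\mathbf e'$, then $S_t\sqsubseteq D_{\mathbf e}\sqcup D_{\mathbf e'}$.

Both are immediate for $t=0$.

For (a), let $E$ be the first entry of $\mathbf e$. By Lemma 3, we can construct an element $x$ in $\neg A$ with the following $r$-successors. One is the witness for the rest of $\mathbf e$ given by induction. In addition, for each $E'\in Q\setminus\{E\}$, there is a successor in $A$ whose only $r$-successor satisfies $E'\sqcap\neg E$. That concept is satisfiable because $Q$ is an antichain. Then $x$ satisfies every $B_{E'}$ with $E'\neq E$, but not $B_E$. It is therefore a witness for (a).

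For (b), use $J$ if the first entries differ. Otherwise, apply the induction hypothesis at the successor required by $S_t$.

Now let $t=\lfloor(n-1)/(m+c)\rfloor$. For large $n$, we have $|Q|^t\geq\mu^n$ and $|D_{\mathbf e}|\le n$. For each $\mathbf e\in Q^t$, take the ABox

$$\mathcal A_{\mathbf e}=\{S_t(a^+),\ D_{\mathbf e}(a^+),\ S_t(a^-)\},$$

with positive example $a^+$ and negative example $a^-$. Its size is $O(n)$, since $Q$ is fixed. It is consistent: by (b), the witness in (a) for any other sequence satisfies $S_t\sqcap D_{\mathbf e}$.

Models are closed under disjoint unions. Hence $C$ covers $a^-$ iff $S_t\sqsubseteq C$, and it covers $a^+$ iff $S_t\sqcap D_{\mathbf e}\sqsubseteq C$. So $C$ is correct iff $S_t\sqcap\neg C$ is satisfiable and subsumed by $\neg D_{\mathbf e}$. By (a), $D_{\mathbf e}$ is correct. By (b), no concept is correct for two different sequences.

If $C$ is not correct for $\mathbf e$, then both instance checks on $C$ return the truth value of $S_t\sqsubseteq C$. This default answer does not depend on $\mathbf e$.

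Fix the random choices of the learner and run it with default answers. It queries at most $z$ concepts and returns at most one more. These concepts are correct for at most $z+1$ sequences. For every other $\mathbf e$, the real run coincides with the default run and fails. Averaging over the random choices proves property 2.

The final statement follows from Proposition 5, since $\mu$ can be arbitrarily close to $\lambda$. □

## 7 Strengths and limitations

*Applicability* Theorems 1 and 2 allow arbitrary cyclic TBoxes and retain shortest solutions in negation normal form. Their rules do not depend on the data, so one table serves all learning problems over an ontology. The signature, the number bound and the TBox are fixed, and all constants may depend on them. In particular, the traces and their update table are treated as given.

*Scalability* The results are asymptotic. The proof requires a large $k$ to come close to $\lambda$, and it does not show how much a small table saves on benchmarks.

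*Structure of the search* The operator $\rho_n$ gives a search tree with polynomial branching and supports pruning. The operator $\sigma$ is flat, and its attachments can make two concepts inequivalent without distinguishing them on the available data. Its role is to show that properness and non-redundancy are computationally attainable. The saving in instance checks comes from Theorem 2.

*Access to the data* Theorem 4 is a worst-case bound and assumes a free role. It does not apply to learners that inspect the ABox directly.

## 8 Related work

We first discuss concept learning and then the techniques used in the proofs.

Badea and Nienhuys-Cheng (2000) designed a refinement operator for $\mathcal{ALER}$. Lehmann and Hitzler (2010) classified operator properties for expressive logics and showed that finiteness, properness and weak completeness are incompatible there. Their Proposition 9 gives a flat, proper operator that is non-redundant up to weak equality, with no efficiency guarantee. Corollary 1 strengthens this to logical equivalence and polynomial delay. Ideal operators exist for $\mathcal{EL}$ (Lehmann and Haase 2009), although chains of covers can have non-elementary length (Kriegel 2021).

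Ten Cate et al. (2023) showed that returning shortest solutions gives sample-efficient PAC learning, and introduced SAT-based bounded fitting for description logics. Funk et al. (2025, 2026) extended this approach to $\mathcal{ALC}$ and beyond, for closed-world data. Their $\mathcal{ALC}$ encoding excludes selected redundant patterns, and they note a trade-off between the number of constraints and the symmetries removed. Cropper et al. (2025) give a sound but incomplete symmetry-breaking method for logic programs. We know of no earlier result showing that such pruning can attain the semantic growth rate.

Excluding reducible fragments is an established idea. Taylor and Korf (1993) use finite automata to exclude redundant move sequences, and Smith and Albarghouthi (2019) restrict program synthesis to normal forms of rewrite rules. For words in a monoid, convergence to the true growth rate follows by cutting a word into blocks, each of which is again a word. Blocks of a concept are generally contexts. Proposition 2 supplies the missing comparison between the two, and is the main new ingredient of Theorem 1. Its first step uses the simplification rule of Subbotovskaya (1961). Definition 7 is an instance of reverse search (Avis and Fukuda 1996).

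Theorem 3 is a polynomial-time analogue of the enumeration of the recursively enumerable sets without repetition (Friedberg 1958). Diverting duplicates to unused objects is an idea from that setting, and the self-reference follows the proof of Kleene's recursion theorem.

## 9 Conclusions and further work

For every $\mathcal{ALCQ}$ TBox, polynomial-time refinement achieves the same growth rate as refinement with unlimited reasoning. When a role is free, this rate is also the exact exponential cost of learning through instance checks, and all logical repetitions can be avoided with a polynomial increase in length.

Three questions remain open. The first is how quickly the growth rates of the $k$-reduced concepts approach $\lambda$. The second is whether Theorem 1 extends to inverse roles, where the argument of a context can look back above the cut. The third is which rate governs the number of instance checks when the TBox constrains every role.

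## References

Avis, D., & Fukuda, K. (1996). Reverse search for enumeration. *Discrete Applied Mathematics*, *65*, 21–46.

Baader, F., & Nipkow, T. (1998). *Term rewriting and all that*. Cambridge University Press.

Baader, F., Calvanese, D., McGuinness, D. L., Nardi, D., & Patel-Schneider, P. F. (Eds.) (2007). *The description logic handbook*. Cambridge University Press.

Badea, L., & Nienhuys-Cheng, S.-H. (2000). A refinement operator for description logics. In *Proceedings of ILP 2000* (pp. 40–59).

Cropper, A., Cerna, D. M., & Järvisalo, M. (2025). Symmetry breaking for inductive logic programming. arXiv:2508.06263.

Friedberg, R. M. (1958). Three theorems on recursive enumeration. *Journal of Symbolic Logic*, *23*, 309–316.

Funk, M., Jung, J. C., & Voellmer, T. (2025). SAT-based bounded fitting for the description logic $\mathcal{ALC}$. arXiv:2507.21752.

Funk, M., Jung, J. C., & Voellmer, T. (2026). Bounded fitting for expressive description logics. arXiv:2605.07452.

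Halpern, J. Y. (1995). The effect of bounding the number of primitive propositions and the depth of nesting on the complexity of modal logic. *Artificial Intelligence*, *75*, 361–372.

Kriegel, F. (2021). Navigating the $\mathcal{EL}$ subsumption hierarchy. In *Proceedings of DL 2021*.

Lehmann, J., & Haase, C. (2009). Ideal downward refinement in the $\mathcal{EL}$ description logic. In *Proceedings of ILP 2009* (pp. 73–87).

Lehmann, J., & Hitzler, P. (2010). Concept learning in description logics using refinement operators. *Machine Learning*, *78*, 203–250.

Smith, C., & Albarghouthi, A. (2019). Program synthesis with equivalence reduction. In *Proceedings of VMCAI 2019*.

Subbotovskaya, B. A. (1961). Realizations of linear functions by formulas using ∨, &, ¬. *Soviet Mathematics Doklady*, *2*, 110–112.

Taylor, L. A., & Korf, R. E. (1993). Pruning duplicate nodes in depth-first search. In *Proceedings of AAAI 1993* (pp. 756–761).

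ten Cate, B., Funk, M., Jung, J. C., & Lutz, C. (2023). SAT-based PAC learning of description logic concepts. In *Proceedings of IJCAI 2023*. arXiv:2305.08511.

Tobies, S. (2000). The complexity of reasoning with cardinality restrictions and nominals in expressive description logics. *Journal of Artificial Intelligence Research*, *12*, 199–217.
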